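\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\CondP}[2]{\mathbb{P}\left[#1\,\middle\vert\,#2\right]}
\newcommand{\CondE}[2]{\mathbb{E}\left[#1\,\middle\vert\,#2\right]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Strategic Learning and the Diameter of Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
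\maketitle

\begin{abstract}
Forward-looking agents each receive one private signal about a binary
state, and then repeatedly guess the state while observing the guesses
of their neighbors in a connected network. Signals are conditionally
i.i.d.\ and induce non-atomic beliefs.

We characterize the undirected networks that aggregate information.
Along a sequence of such networks, the probability of learning tends to
one in every Nash equilibrium, for all such signals and all discount
factors, if and only if the diameter tends to infinity. No uniform bound
on degrees is needed: agents learn almost surely on every infinite,
locally finite undirected network. Conversely, for one fixed
distribution of bounded signals and sufficiently patient agents, every
large undirected network of bounded diameter has a Nash equilibrium in
which everyone is wrong forever with probability bounded away from
zero. On arbitrarily large complete networks this happens in a perfect
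Bayesian equilibrium.
\end{abstract}

\section{Introduction}

Suppose that the members of a large community must decide, day after
day, which of two practices to follow. One practice is better for all of
them, but the consequences arrive too late to be of any guidance. Each
member starts with a little evidence of her own, and sees what her
acquaintances do. Together they have enough evidence to settle the
matter. On which social networks can we be sure that they will?

When the agents care about the future this is a question about a game,
since what an agent does today affects what she is shown tomorrow.
Mossel, Sly and Tamuz~\cite{MST15} proved that learning occurs in every
equilibrium on large {\em egalitarian} networks. These satisfy two
conditions: nobody observes more than $d$ agents, and every observation
is reciprocated through a path of length at most $L$. The second
condition holds in every undirected network, and for myopic agents the
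first is then unnecessary~\cite{MST14}. For strategic agents, however,
they exhibited a family of undirected networks, the ``mad king'', in
which an agent of high degree blocks learning by threatening to withhold
information. They left open the characterization of the networks on
which learning fails, and also whether the mad king's threat is
credible.

We give the characterization for undirected networks, and find that the
relevant quantity is the {\em diameter}. Our model is that
of~\cite{MST15}. The state $S$ is $0$ or $1$ with equal probability,
private signals are conditionally i.i.d., private beliefs are
non-atomic, and networks are connected and have finite degrees. Agents
discount the future by a factor $\lambda$. An agent {\em learns} if her
action equals $S$ from some time on.

Our first result (Theorem~\ref{thm:learning}) is that, for fixed signals
and discount factor, a large diameter guarantees learning with high
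probability in every Nash equilibrium, whatever the degrees. This holds
for undirected networks, and more generally under the reciprocity
condition above with a fixed $L$. In particular, agents learn almost
surely on every infinite network of this kind. Large networks of bounded
degree have large diameter, so this contains the main theorem
of~\cite{MST15}.

Our second result (Theorem~\ref{thm:failure}) is a converse. For one
fixed distribution of bounded signals, {\em every} large enough
undirected network whose diameter is at most a small constant times
$1/(1-\lambda)$ has a Nash equilibrium in which, with a fixed positive
probability, all agents are wrong in all periods.

It follows (Theorem~\ref{thm:main}) that a sequence of undirected
networks guarantees learning, for all signal distributions and discount
factors, if and only if its diameter tends to infinity. Thus equality
among the agents is neither necessary nor sufficient. Learning is
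guaranteed on a long line of hubs with arbitrarily many followers each,
and it is not guaranteed on the complete network. The guarantee can be
destroyed by adding a single agent who is linked to everyone, and
restored by attaching a long path.

The threats used in Theorem~\ref{thm:failure} need not be credible. Our
last result (Theorem~\ref{thm:perfect}) shows that credibility does not
remove the phenomenon: with the same signals, patient agents fail to
learn in a perfect Bayesian equilibrium on arbitrarily large complete
networks. Myopic agents on these networks would almost certainly know
the state after one period.

\vspace{0.25in}

Sections~\ref{sec:example} and~\ref{sec:non-learning} explain informally
why learning succeeds when the diameter is large, and how it fails when
the diameter is small. Section~\ref{sec:model} sets out the model.
Section~\ref{sec:agreement} derives agreement from two inequalities that
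do not depend on the network, and Section~\ref{sec:topology} uses them
to take limits of equilibria along paths. Section~\ref{sec:learning}
states the four theorems and proves the learning theorem and the
characterization. Section~\ref{sec:conclusion} concludes. The
non-learning equilibria are constructed in the appendices.

\subsection{Related literature}

The closest work is that of Mossel, Sly and Tamuz~\cite{MST14,MST15},
and we take two ideas from it. One is that non-atomic beliefs prevent an
agent from settling on an action while being indifferent. The other is
that distant agents accumulate nearly independent estimates of the
state, which is shown there by passing to local limits of bounded degree
graphs. In the myopic case high degrees are easy to treat separately,
because an agent with many neighbors learns from their first actions.
Strategic neighbors need not reveal anything, and so we need a different
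kind of limit.

Agreement among rational agents on networks was studied by Gale and
Kariv~\cite{GK03} and by Rosenberg, Solan and Vieille~\cite{RSV09}.
Lemma~\ref{lem:regret} is a quantitative form of the latter's result
that equilibrium play is asymptotically myopic. Mossel, Mueller-Frank,
Sly and Tamuz~\cite{MMST20} show that herding implies learning in great
generality when signals are unbounded. Bounded signals permit wrong
herds when each agent acts once~\cite{Ban92,BHW92,SS00}. Huang, Strack
and Tamuz~\cite{HST24} study the speed of learning when new signals
arrive in every period, using an imitation bound like the one in
Lemma~\ref{lem:regret}.

Geometric conditions for learning are known in several other models:
for boundedly rational agents~\cite{BG98,GJ10}, for agents who act once
in a random order~\cite{ASS20}, and for agents who time an irreversible
action~\cite{HPT24}. In the last of these the line obstructs learning,
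in contrast to our setting.

Our constructions use tools from repeated games. Threats to withhold
information appear in the mad king example, and in the two-player games
of Rosenberg, Solan and Vieille~\cite{RSV13}. Contagious punishments are
due to Kandori~\cite{Kan92}, the role of cut vertices in monitoring on a
graph to Renault and Tomala~\cite{RT98}, and punishment phases that
restart after a deviation to Fudenberg and Maskin~\cite{FM86}.

\section{An illustrative example}
\label{sec:example}

Picture an infinite row of villages, the $k$th of which has $k$
inhabitants. Each agent observes her own village and the adjacent ones.
The degrees are unbounded, and by Theorem~\ref{thm:failure} a large
village left to itself may fail to learn. We sketch why the row as a
whole must learn.

Choose a representative from each village. Assume for this sketch that
everyone converges to a common action $Y$, which is wrong with
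probability $\eps>0$. The first representative has a good idea of $Y$ by
some time $s$. Information travels at most one village per period. So,
given the state, $Y$ is nearly independent of what the $k$th
representative knows at time $t$, as soon as $k$ is much larger than
$s+t$.

Suppose that infinitely many representatives hold a certain amount of
evidence by a common time $t$. The distant ones among them later learn
$Y$ too, and to them it is new evidence. If infinitely many of them
learn it by a common time, we can repeat the argument, starting from the
larger amount. After enough repetitions we find an agent who can guess
$S$ with error probability below $\eps$. She would not converge to $Y$,
which is a contradiction.

\subsection{General networks of large diameter}

The gap in this sketch is the existence of the common times.
In~\cite{MST15} they come from compactness of the set of rooted graphs
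obtained by varying the root. As shown there, this compactness is
equivalent to egalitarianism, so it is not available to us.

Instead we discard the graph. We keep only the joint law of the state
and of the beliefs and actions of the agents along one shortest path.
However many neighbors an agent has, her belief is a number in $[0,1]$,
and so these laws lie in a compact space. A limit of such laws need not
come from any game. But the consequences of equilibrium that we need can
be written as inequalities that survive the limit, with constants that
do not involve the degrees.

\section{Non-learning}
\label{sec:non-learning}

Now take an arbitrary large undirected network of small diameter. Each
agent's signal is essentially one bit. We single out two adjacent
agents, a {\em king} and his {\em adviser}, and arrange play as follows.
\begin{itemize}
\item The adviser plays her bit. Everybody else plays $1$.
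\item The king announces, by his action, whether both his bit and hers
  equal $1$. The announcement is relayed through the network.
\item If both do, everyone plays $1$ forever. This is wrong with a
  probability that does not depend on the size of the network.
\item Otherwise there is a long wait, after which the agents are
  released to use their own signals. Some agent has many neighbors, so
  the state is then quickly discovered.
\end{itemize}
An agent who visibly breaks these rules is cut off by her neighbors. She
loses the prospect of discovering the state, and if she is patient this
is enough to deter her.

The difficulty is with lies. An agent who is the only link to a large
part of the network can tell that part that the king's announcement was
negative, wait for it to be released, and learn the state from it.
Cutting her off achieves nothing. We deter her by making the message
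costly: to send it she must play $0$ throughout the wait. This is too
expensive for someone who knows that two of three bits equal $1$.

Unfortunately, a neighbor of the adviser can hold exactly this belief
when the announcement really is negative, namely when her own bit and
the adviser's are both $1$. She would refuse to send the costly message
even though it is true. So the adviser's neighbors must be given a cheap
message, and they must be unable to deceive anyone with it. The main
combinatorial observation (Lemma~\ref{lem:court}) is that in every
network the king and the adviser can be chosen so that any such lie is
quickly exposed to everyone.

\section{Model}
\label{sec:model}

\subsection{Informational structure}

The set $V$ of agents is finite or countably infinite. The state $S$ is
uniform on $\{0,1\}$. Given $S$, the private signals $W_i$ are
independent with law $\mu_S$. We call the pair $(\mu_0,\mu_1)$
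{\em admissible} if the two measures are mutually absolutely continuous
and the {\em private belief} $I_i=\CondP{S=1}{W_i}$ has a non-atomic
distribution. We consider only admissible pairs. Signals are
{\em bounded} if $I_i$ is bounded away from $0$ and $1$.

\subsection{The social network}

A {\em network} is a strongly connected directed graph $G$ on $V$ in
which the set $N(i)$ of agents observed by $i$ is finite and contains
$i$. We write $\Delta(i,j)$ for the length of a shortest path from $i$
to $j$, and $\diam(G)=\sup_{i,j}\Delta(i,j)$. Since each $N(i)$ is
finite, an infinite network has infinite diameter.

A network is {\em $L$-locally-connected} if
$\Delta(j,i)\le L\Delta(i,j)$ for all $i$ and $j$. The case $L=1$ is
that of {\em undirected} networks.

\subsection{The game}

In each period $t=0,1,2,\ldots$ agent $i$ takes an action
$A^i_t\in\{0,1\}$. A pure strategy gives this action as a Borel function
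of $I_i$ and of the history $H^i_t=(A^j_s: j\in N(i),\ s<t)$. A strategy
$Q^i$ is a random pure strategy, drawn independently of the state, the
signals and the other strategies. Agent $i$ minimizes her {\em loss}
\[
  (1-\lambda)\sum_{t\ge0}\lambda^t\,\P{A^i_t\ne S},
\]
where $\lambda\in(0,1)$. She {\em learns $S$} if $A^i_t=S$ for all large
$t$.

Her information at time $t$ is $\cF^i_t=\sigma(I_i,Q^i,H^i_t)$, and her
belief is $p^i_t=\CondP{S=1}{\cF^i_t}$. By induction on $t$, this
information is determined by the signals and strategies of the agents
$j$ with $\Delta(i,j)\le t$.

For $p\in[0,1]$ and $a\in\{0,1\}$ let
\[
  m(p)=\min\{p,1-p\},\qquad r(p,a)=|a-p|-m(p)\ge 0.
\]
Then $e^i_t=\E{m(p^i_t)}$ is the smallest error probability of an
$\cF^i_t$-measurable guess of $S$, and it is non-increasing in $t$. The
error probability of any such guess $Y$ is $e^i_t+\E{r(p^i_t,Y)}$.

\subsection{Equilibria}

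An {\em equilibrium} is a Nash equilibrium of this game. Equilibria
exist on every network~\cite{MST15}.

On a complete network all actions are public. There, by a {\em perfect
Bayesian equilibrium} we mean a strategy profile together with beliefs
such that each agent's continuation strategy is optimal for each of her
signals after each history. As in Kreps and Wilson~\cite{KW82}, we
require the beliefs to be limits of the Bayesian posteriors of
completely mixed profiles that converge to the given one.

\section{Agreement}
\label{sec:agreement}

We begin with two inequalities that hold on every network. The first
bounds the total cost of an agent's departures from myopic play.

\begin{lemma}
\label{lem:regret}
In any equilibrium, $\P{A^i_t\ne S}\le e^i_t/(1-\lambda)$ for all $i$
and $t$, and
\begin{equation}
\label{eq:regret}
  \sum_{t\ge0}\E{r(p^i_t,A^i_t)}\le\frac{\lambda}{(1-\lambda)^2}.
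\end{equation}
\end{lemma}
\begin{proof}
Drop the index $i$ and let $\ell_t=\P{A_t\ne S}$. The agent could follow
her strategy before time $t$, and then repeat her best guess of time $t$
forever. Hence
\[
  \sum_{k\ge0}\lambda^k\ell_{t+k}\le\sum_{k\ge0}\lambda^k e_t,
\]
which gives the first assertion. Since $\ell_{t+k}\ge e_{t+k}$, it also
gives
\[
  \E{r(p_t,A_t)}=\ell_t-e_t\le\sum_{k\ge1}\lambda^k(e_t-e_{t+k}).
\]
Now sum over $t$, using $\sum_t(e_t-e_{t+k})\le k$.
\end{proof}

The second says that an agent is unlikely both to play a specified
sequence of actions and to end up nearly indifferent. It is a uniform,
finite time version of an argument in~\cite{MST14,MST15}.

\begin{lemma}
\label{lem:ties}
There is a function $\omega$, depending only on $(\mu_0,\mu_1)$, with
$\omega(\eta)\to0$ as $\eta\to0$, such that
\begin{equation}
\label{eq:ties}
  \P{(A^i_0,\ldots,A^i_{t-1})=a,\ |p^i_t-\half|<\eta}\le\omega(\eta)
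\end{equation}
for every network, strategy profile, agent $i$, time $t$, sequence
$a\in\{0,1\}^t$ and $\eta\in(0,\half)$.
\end{lemma}
\begin{proof}
Let $H^a$ be the history that $i$ would have observed by time $t$ had
she played $a$, with the others following their strategies. It is a
function of finitely many of the other agents' signals and strategies.
So it is independent of $(I_i,Q^i)$ given $S$, and it has the same
support in both states. On this support let
\[
  \varphi(\xi)=\log\frac{\CondP{H^a=\xi}{S=1}}{\CondP{H^a=\xi}{S=0}}.
\]
If $\xi$ is a history in which $i$'s own actions are $a$, then
\[
  \{H^i_t=\xi\}=\{H^a=\xi\}\cap E_\xi,
\]
where $E_\xi\in\sigma(I_i,Q^i)$ is the event that her strategy answers
the initial segments of $\xi$ with the actions $a$. Write
$Z=\log(I_i/(1-I_i))$. By Bayes' rule, on the event that she plays $a$,
\[
  \log\frac{p^i_t}{1-p^i_t}=Z+\varphi(H^a).
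\]
Conditioning on $S$ and $H^a$ yields~\eqref{eq:ties} with
\[
  \omega(\eta)=\max_{s\in\{0,1\}}\ \sup_{z\in\mathbb{R}}\
  \CondP{|Z-z|<\log\frac{1+2\eta}{1-2\eta}}{S=s}.
\]
This tends to zero with $\eta$, since the distribution function of a
non-atomic law is uniformly continuous.
\end{proof}

Agreement follows from these two inequalities alone. To say this
precisely, consider any probability space that carries $S$. A
{\em learner} is a filtration $(\cG_t)$ with an adapted sequence of
actions $(A_t)$, such that $A_t$ and $p_t=\CondP{S=1}{\cG_t}$
satisfy~\eqref{eq:regret} and~\eqref{eq:ties}. For a learner, let
$\cG_\infty=\sigma(\bigcup_t\cG_t)$ and
\[
  p_\infty=\lim_t p_t,\qquad e_\infty=\E{m(p_\infty)},\qquad
  B=\{a: r(p_\infty,a)=0\}.
\]
Thus $B$ is the set of actions that are optimal given $\cG_\infty$. Both
$\min B$ and $\max B$ have error probability $e_\infty$.

\begin{lemma}
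\label{lem:agreement}
\begin{enumerate}
\item Almost surely, the actions that a learner takes infinitely often
  are exactly those in $B$.
\item Let $(\cG_t,A_t)$ and $(\cG'_t,A'_t)$ be learners, with every
  $A'_t$ measurable in $\cG_\infty$. Then $e_\infty\le e'_\infty$. If
  equality holds then $B'\subseteq B$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:regret}, $r(p_t,A_t)\to0$ almost surely. Since $r$ is
continuous, every action that is taken infinitely often lies in $B$. The
two sets can therefore differ only if $p_\infty=\half$ and the actions
are eventually constant. For each fixed infinite sequence $a$,
Fatou's lemma and~\eqref{eq:ties} give
\[
  \P{(A_0,A_1,\ldots)=a,\ p_\infty=\half}\le\omega(\eta)
\]
for all $\eta$, so this probability is zero. There are only countably
many eventually constant sequences, and the first part follows.

By the first part, $\min B'$ and $\max B'$ are measurable in
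$\cG_\infty$, up to null sets. If $Y$ is either of them, then
$e'_\infty=e_\infty+\E{r(p_\infty,Y)}$. This proves the second part.
\end{proof}

In particular we recover the agreement theorem of~\cite{MST15}, which we
use in the following form.

\begin{corollary}
\label{cor:all}
In any equilibrium, $\P{\text{all agents learn }S}\ge1-2e^i_t$ for every
agent $i$ and time $t$.
\end{corollary}
\begin{proof}
Every agent is a learner. By Lemma~\ref{lem:agreement} and strong
connectivity, all agents have the same $e_\infty$, and hence almost
surely the same $B$. They all learn $S$ unless $\min B\ne S$ or
$\max B\ne S$. Each of these events has probability $e_\infty\le e^i_t$.
\end{proof}

\section{A topology on beliefs along paths}
\label{sec:topology}

Fix $(\mu_0,\mu_1)$, $\lambda$ and $L$. Let $\Xi$ be the compact
metrizable product space with coordinates
\[
  S\in\{0,1\},\qquad p^k_t\in[0,1],\qquad A^k_t\in\{0,1\}
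  \qquad(k,t\ge0).
\]
We think of $k$ as a position on a path, along which position $k$
observes position $k+1$. Accordingly, let $\cG^k_t$ be generated by
$p^k_s$ and $A^k_s$ for $s\le t$, and by $A^{k+1}_s$ for $s<t$.

\begin{definition}
A {\em chain} is a probability measure on $\Xi$ under which $S$ is
uniform and the following hold.
\begin{enumerate}
\item[(C1)] $p^k_t=\CondP{S=1}{\cG^k_t}$ for all $k$ and $t$.
\item[(C2)] For each $k$, the sequence $(p^k_t,A^k_t)_t$
  satisfies~\eqref{eq:regret} and~\eqref{eq:ties}.
\item[(C3)] If $k-j>s+Lt$ then $p^j_s$ and $p^k_t$ are independent given
  $S$.
\end{enumerate}
\end{definition}

Each position of a chain is a learner, and we use the notation
$p^k_\infty$, $e^k_t$, $e^k_\infty$ and $B^k$ for it. We equip the
probability measures on $\Xi$ with the weak topology, which is compact
and metrizable. For finite $t$, the number $e^k_t=\E{m(p^k_t)}$ is a
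continuous function of the measure. The {\em shift} deletes position $0$
and renumbers the others. It maps chains to chains.

Consider an equilibrium and a shortest path $v_0,\ldots,v_N$ in its
network. The {\em law of the path} is the joint law of $S$ and of
$(p^{v_k}_t,A^{v_k}_t)$ for $k\le N$ and $t\ge0$. We regard it as a
measure on $\Xi$ by setting the coordinates with $k>N$ to zero.

\begin{lemma}
\label{lem:compact}
The set of chains is compact. Furthermore, take any sequence of
equilibria on $L$-locally-connected networks, and shortest paths in
these networks whose lengths tend to infinity. Then every limit point of
the laws of these paths is a chain.
\end{lemma}
\begin{proof}
The definition of a chain is a list of closed constraints, each of which
involves finitely many positions. Indeed, (C1) says that
$\E{(S-p^k_t)f}=0$ for every continuous function $f$ of the coordinates
that generate $\cG^k_t$. The partial sums in~\eqref{eq:regret} are
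integrals of continuous functions, and~\eqref{eq:ties} is an upper bound
on the measure of an open set. Since $S$ is uniform, (C3) says that
\[
  \E{\mathbf{1}_{S=x}f(p^j_s)g(p^k_t)}
  =2\,\E{\mathbf{1}_{S=x}f(p^j_s)}\E{\mathbf{1}_{S=x}g(p^k_t)}
\]
for $x\in\{0,1\}$ and continuous $f$ and $g$. This proves compactness.

It remains to check that the law of a shortest path of length $N$
satisfies the constraints for positions $k<N$. Condition (C1) follows
from the tower property, since $v_k$ knows at time $t$ all the variables
that generate $\cG^k_t$. Condition (C2) is given by
Lemmas~\ref{lem:regret} and~\ref{lem:ties}. For (C3), if some agent $w$
has $\Delta(v_j,w)\le s$ and $\Delta(v_k,w)\le t$, then
\[
  k-j=\Delta(v_j,v_k)\le\Delta(v_j,w)+\Delta(w,v_k)\le s+Lt.
\]
So when $k-j>s+Lt$ the two beliefs depend on the signals and strategies
of disjoint sets of agents.
\end{proof}

\section{Learning}
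\label{sec:learning}

\subsection{Networks of large diameter}

The next lemma makes the argument of Section~\ref{sec:example} rigorous.
We measure evidence by the Hellinger affinity, which is multiplicative
over conditionally independent observations.

\begin{lemma}
\label{lem:zero}
Let $\cC$ be a non-empty closed set of chains that is mapped into itself
by the shift. Suppose that there is an $\eps<\half$ such that
$e^k_\infty=\eps$ for every chain in $\cC$ and every $k$. Then $\eps=0$.
\end{lemma}
\begin{proof}
Assume that $\eps>0$. Let $\sigma=2S-1$, and for a chain let
\[
  h^k=\E{2\sqrt{p^k_\infty(1-p^k_\infty)}}.
\]
For every bounded, $\cG^k_\infty$-measurable $Z$,
\begin{equation}
\label{eq:hellinger}
  \E{\exp(-\sigma Z)}
  =\E{p^k_\infty\exp(-Z)+(1-p^k_\infty)\exp(Z)}\ge h^k.
\end{equation}
One can come arbitrarily close to equality with $Z=f(p^k_t)$, where $t$
is finite and $f$ is continuous on $[0,1]$. To see this, let $f(p)$ be
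$\half\log(p/(1-p))$ truncated to $[-N,N]$, and let first $t$ and then
$N$ tend to infinity.

Let $h^*$ be the supremum of $\inf_k h^k$ over the chains in $\cC$. Since
$\sqrt{p(1-p)}\ge m(p)$, we have $2\eps\le h^*\le1$. We will reach a
contradiction by showing that $h^*\le\rho h^*$, where
$\rho=2\sqrt{\eps(1-\eps)}<1$. Fix a chain $\nu\in\cC$ and $\gamma>0$.
Probabilities refer to $\nu$ unless we say otherwise.

{\em The common action.} By Lemma~\ref{lem:agreement},
$B^{k+1}\subseteq B^k$ almost surely. So $Y_k=\max B^k$ converges almost
surely to some $Y$, and $\P{Y\ne S}=\eps$. Note that $Y_j$ is the
indicator of $\{p^j_\infty\ge\half\}$. Hence $Y$ can be approximated in
probability by indicators $\tilde Y$ of events $\{p^j_s>\half-\eta\}$:
take $j$ large, then $\eta$ small, then $s$ large. Put
\[
  \theta=\half\log\frac{1-\eps}{\eps},\qquad
  \Phi(y)=\exp\big(-\sigma\theta(2y-1)\big),
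\]
so that $\E{\Phi(Y)}=\rho$.

{\em The evidence of distant positions.} For some sequence
$k_n\to\infty$, the $k_n$-fold shifts of $\nu$ converge to a chain
$\nu'\in\cC$. By the definition of $h^*$ there are a position $l$, a
time $t$ and a continuous $f$ such that $\exp(-\sigma f(p^l_t))$ has
expectation at most $h^*+\gamma$ under $\nu'$. Adding a suitable
constant to $f$ replaces both of its conditional expectations given $S$
by their geometric mean. We may therefore assume that each is at most
$h^*+\gamma$. By weak convergence, the variables
$F_n=\exp(-\sigma f(p^{k_n+l}_t))$ then satisfy
\[
  \lim_n\CondE{F_n}{S=x}\le h^*+\gamma\qquad(x=0,1).
\]

{\em Combining the two.} Fix an indicator $\tilde Y$ as above. By (C3),
it is independent of $F_n$ given $S$ for all large $n$. Hence
\[
  \limsup_n\E{F_n\Phi(\tilde Y)}\le(h^*+\gamma)\,\E{\Phi(\tilde Y)}.
\]
The variables $F_n$ and $\Phi$ are uniformly bounded. Letting $\tilde Y$
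approach $Y$, and using $Y_{k_n+l}\to Y$, we obtain
\[
  \limsup_n\E{F_n\Phi(Y_{k_n+l})}\le\rho(h^*+\gamma).
\]
Now $F_n\Phi(Y_{k_n+l})=\exp(-\sigma Z)$ for a bounded,
$\cG^{k_n+l}_\infty$-measurable $Z$. By~\eqref{eq:hellinger}, $\nu$ has
$\inf_k h^k\le\rho(h^*+\gamma)$. As $\nu$ and $\gamma$ were arbitrary,
$h^*\le\rho h^*$.
\end{proof}

\begin{maintheorem}
\label{thm:learning}
Fix admissible signal distributions, a discount factor
$\lambda\in(0,1)$ and a positive integer $L$. There is a sequence
$\eps_t\to0$ such that, in every equilibrium on every
$L$-locally-connected network of diameter at least $t$,
\[
  \P{\text{all agents learn }S}\ge1-2\eps_t,
\]
and $\P{A^i_s\ne S}\le\eps_t/(1-\lambda)$ for all agents $i$ and times
$s\ge t$. In particular, on every infinite $L$-locally-connected network
all agents learn $S$ almost surely, in every equilibrium.
\end{maintheorem}
\begin{proof}
Let $\eps_t$ be the supremum of $e^i_t$ over all $L$-locally-connected
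networks of diameter at least $t$, all of their equilibria and all
agents $i$. This sequence is non-increasing; call its limit $\eps$. By
Corollary~\ref{cor:all} and Lemma~\ref{lem:regret} it suffices to show
that $\eps=0$. Note that $\eps\le\eps_0=\E{m(I_i)}<\half$.

Let $\cC$ be the set of chains in which
\[
  \eps\le e^k_t\le\eps_t\qquad\text{for all }k\text{ and all finite }t.
\]
It is closed, it is mapped into itself by the shift, and all of its
members have $e^k_\infty=\eps$ for all $k$. By Lemma~\ref{lem:zero} we
need only show that it is not empty.

For each $n$ choose an $L$-locally-connected network of diameter at
least $n$, an equilibrium, and an agent $i_n$ with
$e^{i_n}_n\ge\eps-1/n$. For all agents $u$ and $w$,
\[
  \Delta(u,w)\le L\Delta(i_n,u)+\Delta(i_n,w),
\]
so some shortest path that starts at $i_n$ has length at least
$n/(L+1)$. By Lemma~\ref{lem:compact}, the laws of these paths have a
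limit point that is a chain.

Fix $t$. When $n\ge t$, every agent $i$ of the $n$th network has
$e^i_t\le\eps_t$, and $e^{i_n}_t\ge\eps-1/n$. So the limiting chain has
$e^k_t\le\eps_t$ and $e^0_t\ge\eps$ for all $k$ and $t$. By
Lemma~\ref{lem:agreement} it also has
$e^k_t\ge e^k_\infty\ge e^0_\infty\ge\eps$, and thus it belongs to
$\cC$.
\end{proof}

\subsection{Networks of small diameter and the characterization}

In Appendix~\ref{app:signals} we define a pair $(\mu_0^*,\mu_1^*)$ of
admissible, bounded signal distributions. The following theorem is
proved in Appendix~\ref{app:failure}. We have not tried to optimize its
constants.

\begin{maintheorem}
\label{thm:failure}
Let the signal distributions be $(\mu_0^*,\mu_1^*)$. For every
$\lambda\in(0,1)$ there is an $n_0$ with the following property. Every
undirected network $G$ with at least $n_0$ agents and
\[
  \diam(G)\le\frac{10^{-6}}{1-\lambda}
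\]
has an equilibrium in which, with probability at least $10^{-4}$, every
agent takes the wrong action in every period.
\end{maintheorem}

Say that a sequence of networks $G_n$ {\em guarantees learning} if, for
all admissible signal distributions, all $\lambda\in(0,1)$ and every
choice of an equilibrium on each $G_n$, the probability that all agents
learn $S$ tends to one.

\begin{maintheorem}
\label{thm:main}
A sequence $G_n$ of undirected networks guarantees learning if and only
if $\diam(G_n)\to\infty$.
\end{maintheorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:learning} with $L=1$. For necessity,
suppose that infinitely many $G_n$ have diameter at most $D\ge1$. Take
the signals $(\mu_0^*,\mu_1^*)$ and $\lambda=1-10^{-6}/D$. By
Theorem~\ref{thm:failure}, each of these networks with at least $n_0$
agents has an equilibrium in which learning fails with probability at
least $10^{-4}$. In the others there are fewer than $n_0$ bounded
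signals in total. So every guess of $S$, in any equilibrium, has an
error probability bounded below by a positive function of $n_0$.
\end{proof}

Finally, on complete networks the threats can be made credible. The
proof is in Appendix~\ref{app:perfect}.

\begin{maintheorem}
\label{thm:perfect}
Let the signal distributions be $(\mu_0^*,\mu_1^*)$, and let
$1-10^{-6}\le\lambda<1$. For at least one of any two consecutive
integers $n\ge50$, the complete network on $n$ agents has a perfect
Bayesian equilibrium in pure strategies in which, with probability at
least $10^{-4}$, every agent takes the wrong action in every period.
\end{maintheorem}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

On undirected networks, with non-atomic beliefs, myopic agents learn
whenever they are numerous~\cite{MST14}. Strategic agents are guaranteed
to learn precisely when some of them are far apart. In a large network
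of small diameter, patient agents can all be kept silent by the promise
of information that is only a short distance away. When the diameter is
large enough, distant regions must form their opinions separately, and
these opinions are eventually aggregated.

\subsection{Extensions and open problems}

Theorem~\ref{thm:failure} uses particular signals and patient agents. We
do not know whether bounded diameter permits failure for every
distribution of bounded signals, or for every positive discount factor.
Nor do we know whether Theorem~\ref{thm:main} remains true when threats
are required to be credible. Sufficiency carries over, but for necessity
we have only treated complete networks.

The proof of Theorem~\ref{thm:learning} gives no explicit rate. By
Theorem~\ref{thm:failure}, the diameter needed for a small error
probability can be of order at least $1/(1-\lambda)$. Is this order
enough?

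Mossel, Sly and Tamuz~\cite{MST15} asked which infinite networks lead to
learning with probability one. Among locally connected networks the
answer is all of them. A characterization for general directed networks
is not given here.

\appendix

\section{The signals}
\label{app:signals}

Under $(\mu_0^*,\mu_1^*)$ a signal is a pair $W_i=(X_i,U_i)$ whose two
components are independent given $S$. The {\em bit} $X_i$ satisfies
\[
  \CondP{X_i=1}{S=1}=0.9,\qquad\CondP{X_i=1}{S=0}=0.015.
\]
The variable $U_i$ takes values in $[0.99,1.01]$, with density $50$ when
$S=0$ and density $50u$ when $S=1$. Its only purpose is to make beliefs
non-atomic.

By {\em odds} we mean the odds of $S=1$ against $S=0$. A bit equal to
$1$ multiplies the odds by $60$, a bit equal to $0$ multiplies them by
$20/197$, and observing $U_i$ multiplies them by $U_i$. So the signals
are admissible and bounded, and $I_i$ determines $W_i$. An agent who
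knows her own $U_i$ and a few bits has the following odds.
\begin{center}
\begin{tabular}{l|l}
bits known & odds\\
\hline
$1,1$ \ or \ $1,1,1$ & above $3500$\\
$1,1,0$ & between $361$ and $370$\\
$1,0$ & between $6$ and $6.2$\\
$1,0,0$ & between $0.61$ and $0.63$\\
$0,0$ & between $0.0102$ and $0.0105$\\
$0,0,0$ & below $0.002$
\end{tabular}
\end{center}
By Hoeffding's inequality, in either state the majority of $k$ bits
differs from $S$ with probability at most $\exp(-0.32k)$.

\section{Proof of Theorem~\ref{thm:failure}}
\label{app:failure}

Let $G$ be an undirected network with $n\ge2$ agents and diameter $D$,
where $(1-\lambda)D\le10^{-6}$. Let $T$ be the least integer for which
$\delta=1-\lambda^T$ is at least $0.005$. Then
\[
  0.005\le\delta\le0.005+10^{-6},\qquad T\ge5000D,\qquad
  1-\lambda^{D+1}\le2\cdot10^{-6}.
\]

\subsection{The king and the adviser}

\begin{lemma}
\label{lem:court}
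There are distinct adjacent agents $o$ and $c$ such that, for every
$j\in N(c)\setminus\{o\}$, removing $j$ from $G$ leaves a connected
graph of diameter at most $2D$.
\end{lemma}
\begin{proof}
Fix any agent as a root, and let the depth of an agent be her distance
from it. Call $u$ a parent of $w$ if they are adjacent and $u$ has
smaller depth. Among the pairs $(o,c)$ in which $o$ is the only parent
of $c$, choose one with $o$ as deep as possible. Such pairs exist, since
the root is the only parent of every agent of depth one.

Let $j\in N(c)\setminus\{o\}$. She is not a parent of $c$, so she is
deeper than $o$. Hence she is not the root, and by the choice of $o$ she
is nobody's only parent. Every other agent can therefore reach the root
in at most $D$ steps, moving from parent to parent and avoiding $j$.
\end{proof}

We call $o$ the king, $c$ the adviser, and $J=N(c)\setminus\{o\}$ the
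{\em court}. Note that $c\in J$. Let $d(j)=\Delta(j,o)$ and
\[
  M=X_cX_o.
\]

\subsection{The endgame}

The {\em endgame} is the following auxiliary game on $G$. It starts in
period $T$, and its losses are discounted and normalized from that
period. The state and the signals are drawn from their law conditioned
on $M=0$. The {\em type} of agent $j$, which she knows at the outset,
consists of $W_j$, together with $X_c$ if $c\in N(j)$.

We use the existence theorem of Milgrom and Weber~\cite[Theorem
1]{MW85}. It applies to Bayesian games with finitely many players,
Polish type spaces and compact metric action spaces. It provides an
equilibrium in mixed strategies if the payoffs are bounded, measurable
and equicontinuous in the actions, and the joint law of the types is
absolutely continuous with respect to the product of its marginals.

\begin{lemma}
\label{lem:endgame}
There is an $n_0=n_0(\lambda)$ such that if $n\ge n_0$, the endgame has
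an equilibrium in which almost every type of every agent has conditional
loss at most $3\cdot10^{-6}$.
\end{lemma}
\begin{proof}
Let $v$ be an agent of maximal degree, and let
$R=N(v)\setminus\{v,o,c\}$. Since $n\le|N(v)|^D$, we have
$|R|\ge n^{1/D}-3$. Put
\[
  \eta=(1-\lambda)^{-D}\exp(-0.32|R|).
\]
As $D\le10^{-6}/(1-\lambda)$, for fixed $\lambda$ we have $\eta\to0$ as
$n\to\infty$, uniformly in $G$.

{\em A restricted game.} Require each $j\in R$ to play $X_j$ in period
$T$. The resulting game has an equilibrium, by the theorem above.
Indeed, let each type choose a {\em plan}, that is, a map from finite
observed histories to actions. Plans form a compact metrizable space,
and discounting makes losses equicontinuous in them. The types are
independent given $(S,X_c,X_o)$, so their law is a finite mixture of
product measures, and is absolutely continuous as required. Fix an
equilibrium of the restricted game.

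{\em Losses are small.} At time $T+1$ agent $v$ knows the bits of $R$,
so she has a guess with error probability at most $\exp(-0.32|R|)$. As
in Lemma~\ref{lem:regret}, if at a time $t>T$ an agent has a guess with
error probability $z$, then her action at time $t$ has error probability
at most $z/(1-\lambda)$. Her neighbors know this action at time $t+1$.
By induction on the distance from $v$, by time $T+D+1$ every agent has a
guess with error probability at most $\eta$. Likewise
$A^v_{T+1}$ has error probability at most $\eta$.

We now pass to individual types. Each possible value of the one or two
bits in $j$'s type has probability bounded below by an absolute
constant. Given these bits, a change in $U_j$ changes the conditional
law of the state and of the others' types by a density of at most
$1.01/0.99$. For each value of the bits, choose a value of $U_j$ and a
realized plan for which the conditional error probability of $j$'s guess
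is no more than its average given the bits. Every type with these bits
can use that plan and that guess. So there is an absolute constant $C$
such that every type can secure, by time $T+D+1$, a guess with
conditional error probability at most $C\eta$. She can then play it
forever. Hence almost every type has equilibrium loss at most
\[
  1-\lambda^{D+1}+C\eta\le3\cdot10^{-6}
\]
when $n$ is large.

{\em The restriction does not bind.} Let $j\in R$. If $X_j=0$ then at
most one of $X_j,X_c,X_o$ equals $1$, so her odds at time $T$ are at
most $0.63$. If $X_j=1$ they are at least $6$. For $j\in J$ this is in
the table, and for $j\notin J$ the odds are at least
$0.99\cdot60\cdot\CondP{M=0}{S=1}=0.99\cdot60\cdot0.19$. In all cases,
playing $1-X_j$ in place of $X_j$ in period $T$ costs at least
$(1-\lambda)/5$.

The action $A^v_{T+1}$ depends on $j$'s signal and plan only through
$X_j$. So, enlarging $C$ if necessary, its error probability given her
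type is at most $C\eta$. Compare any plan that starts with $1-X_j$ to
the following one: play $X_j$, then play the best guess in period $T+1$,
and then play $A^v_{T+1}$ forever. What she has seen of the others by
time $T+1$ does not depend on her first action. So the second plan gains
at least $(1-\lambda)/5$ in period $T$, does no worse in period $T+1$,
and loses at most $C\eta$ afterwards. For large $n$ it is strictly
better, and it is allowed in the restricted game. Hence our profile is
an equilibrium of the endgame.
\end{proof}

From now on we assume that $n\ge n_0$, and fix such an equilibrium.

\subsection{The strategy profile}

For each $(x,y)\in\{(1,1),(1,0),(0,0)\}$, the {\em script} $(x,y)$
specifies the actions of all agents in periods $0,\ldots,T-1$:
\begin{itemize}
\item The adviser plays $y$ in period $2$, and $x$ in all other periods.
\item Any other $j\in J$ plays $y$ in period $d(j)+1$, and $1$ in all
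  other periods.
\item Any $j\notin J$, including the king, plays $1$ in periods
  $0,\ldots,d(j)$, and $y$ afterwards.
\end{itemize}
Thus every agent $j$ plays $y$ in period $d(j)+1$, only the adviser's
actions depend on $x$, and nobody changes her action more than twice. In
script $(1,1)$ all actions equal $1$.

An agent is {\em alarmed} at time $t\le T$ if the actions that she has
observed before $t$ match none of the three scripts. The strategies are
as follows.
\begin{enumerate}
\item Once alarmed, an agent plays $t\bmod2$ in every period $t$,
  forever.
\item Before time $T$, agents who are not alarmed act as follows. The
  adviser plays $X_c$ in period $0$. The king plays $A^c_0X_o$ in period
  $1$. Each $j\ne o$, in period $d(j)+1$, repeats the last action of a
  fixed neighbor who is closer to the king. In every other case, all the
  scripts that match the agent's observations prescribe the same action,
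  and she takes it.
\item An agent $j$ who is not alarmed at time $T$, and who played $1$ in
  period $d(j)+1$, plays $1$ forever.
\item An agent $j$ who is not alarmed at time $T$, and who played $0$ in
  period $d(j)+1$, is {\em released}. She follows her endgame strategy,
  reading $X_c$ from $A^c_0$ if she observes the adviser.
\end{enumerate}

If nobody deviates, play follows the script $(X_c,M)$. When $M=0$ all
agents are released, and each knows at time $T$ exactly her type and the
fact that $M=0$. When $M=1$ everyone plays $1$ in all periods. Since
\[
  \P{S=0,\ M=1}=\half\cdot0.015^2>10^{-4},
\]
it remains only to show that this profile is an equilibrium.

\subsection{Incentives}

Fix an agent $j$, and let the others follow the profile. Let $\cI$ be
generated by $M$ and her type, and let $\ell$ be her conditional loss
given $\cI$ when she too follows the profile. Let
\[
  \pi=\CondP{S=1}{W_j,X_c,X_o}.
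\]
We first bound the loss from complying, and then the loss from
departing from the script.

\begin{claim}
\label{clm:comply}
Almost surely $\ell\le\CondE{m(\pi)}{\cI}$. If $M=1$ or $j=c$, then
moreover $\ell\le\min\{m(\pi),0.003\}$.
\end{claim}
\begin{proof}
If $M=1$ then she knows that $X_c=X_o=1$, and her odds exceed $361$. So
$\ell=1-\pi=m(\pi)<0.003$. Assume from now on that $M=0$. By
Lemma~\ref{lem:endgame},
\begin{equation}
\label{eq:crude}
  \ell\le\delta+3\cdot10^{-6}<0.0051.
\end{equation}

If $j\in\{o,c\}$ then $\pi$ is based on the bits $1,0$ or $0,0$, so
$m(\pi)>0.01$. This settles the case of the king. The adviser plays
$X_c$ in all but at most one of the first $T$ periods. Given $\cI$, this
action is wrong with probability at most $1/7$: her odds are at least
$6$ if $X_c=1$, and at most $0.11$ if $X_c=0$. So she has
$\ell\le\delta/7+4\cdot10^{-6}<0.001$.

Now let $j\notin\{o,c\}$. Write $w_s(b)$ for the probability that
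$(X_j,X_c,X_o)=b$ given $S=s$. Then
\[
  \CondE{m(\pi)}{\cI}
  =\frac{\sum_b\min\{U_jw_1(b),w_0(b)\}}{\sum_b(U_jw_1(b)+w_0(b))},
\]
where the sums are over the triples $b$ that are compatible with $\cI$.
The denominator is at most $1.01\cdot0.19+1<1.2$. A triple with exactly
one bit equal to $1$ contributes at least $0.99\cdot0.009$ to the
numerator. If there is such a triple then the ratio exceeds $0.007$,
and~\eqref{eq:crude} suffices.

There is such a triple unless $j\in J$ and $(X_j,X_c,X_o)=(1,1,0)$. In
that case $m(\pi)=1-\pi>0.002$, and she plays $1$ in all but one of the
first $T$ periods. Hence $\ell\le\delta\,m(\pi)+4\cdot10^{-6}<m(\pi)$.
\end{proof}

Now let $j$ use an arbitrary pure strategy, and let $\cD$ be the event
that she departs from the script $(X_c,M)$ before time $T$. Until her
first departure, all that she sees is determined by $\cI$. Hence
$\cD\in\cI$.

\begin{claim}
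\label{clm:depart}
On $\cD$, her conditional loss given $(W_j,X_c,X_o)$ is at least
$\min\{m(\pi),0.004\}$. If $M=0$ and $j\ne c$, it is at least $m(\pi)$.
\end{claim}
\begin{proof}
The variables $(W_j,X_c,X_o)$ determine all actions before time $T$, and
therefore determine who is released. If no other agent in $N(j)$ is
released, they determine everything that $j$ will ever see. Her
conditional loss is then at least $m(\pi)$.

Suppose then that some other agent in $N(j)$ is released. This means
that $j$'s first $T$ actions are those of a script with $y=0$.

We first rule out the following situation: $j$ is in the court, and play
follows the script $(1,1)$ through period $d(j)$. In that situation a
neighbor $k$ with $d(k)=d(j)-1$ plays $1$ in period $d(k)+1$, and then
sees $j$ play $0$ in period $d(j)+1\le3$. This matches no script, so $k$
is alarmed by time $4$. An alarmed agent changes her action three times
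in four periods, so her neighbors are alarmed at most four periods after
she is. By Lemma~\ref{lem:court}, all agents other than $j$ are alarmed
by time $4+8D\le T$. None of them is released, a contradiction.

Let $j\ne c$. The two scripts with $y=0$ prescribe the same actions to
her. Since she has departed from the script $(X_c,M)$, we must have
$M=1$. By the previous paragraph $j\notin J$. So she plays $0$ in
periods $D+1,\ldots,T-1$, and her conditional loss is at least
\[
  (\lambda^{D+1}-\lambda^T)\pi\ge(0.005-2\cdot10^{-6})\cdot0.99>0.004.
\]

Let $j=c$. She plays $0$ in period $2$, and some fixed $x$ in all other
periods before $T$. If $x=X_o=1$ then we are in the situation ruled out
above. So $xX_o=0$. It follows that $x\ne X_c$, since otherwise she
would be following the script $(X_c,M)$. Thus either $x=0$ and $X_c=1$,
or $x=1$ and $X_c=X_o=0$. In both cases the table shows that $x\ne S$
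with conditional probability at least $6/7$. Her conditional loss is
therefore at least $\frac67(0.005-10^{-6})>0.004$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
By Claims~\ref{clm:comply} and~\ref{clm:depart}, on $\cD$ the
conditional loss of the deviation given $\cI$ is at least $\ell$. Off
$\cD$, play before time $T$ is unchanged. If $M=1$, the others then play
$1$ forever whatever $j$ does, and it is optimal for her to do the same.
If $M=0$, they follow an equilibrium of the endgame, to which her
endgame strategy is a best response for almost every type. So no pure
deviation is profitable, and hence no mixed one is.
\end{proof}

\section{Proof of Theorem~\ref{thm:perfect}}
\label{app:perfect}

The odds given $n$ bits, of which $k$ equal $1$, are $591^k/9.85^n$.
Call $n$ {\em good} if these odds lie outside $[1/1.02,1.02]$ for all
$k$. If two consecutive integers were both not good, then $\log9.85$
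would be within $2\log1.02$ of a multiple of $\log591$, which is false.
Fix a good $n\ge50$. For an agent who knows all $n$ bits, the optimal
action is then unique and does not depend on her $U_j$.

\subsection{Strategies and beliefs}

When an agent is asked to play her bit, we call her action a
{\em report}. Choose an integer $\tau$ with
$1/2\le\lambda^\tau\le2/3$. Play proceeds as follows.
\begin{itemize}
\item {\em Opening.} In period $0$ agents $1$ and $2$ report, and the
  others play $1$. If the two reports agree, everyone plays the reported
  action forever, whatever happens. If they disagree, a counter is set
  to $0$ if all the other agents played $1$, and to $\tau$ otherwise.
\item {\em Waiting.} While the counter is positive, everyone plays $1$.
  If all do so the counter decreases by one. Otherwise it is reset to
  $\tau$.
\item {\em Voting.} When the counter is $0$, agents $3,\ldots,n$ report,
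  and agents $1$ and $2$ play $1$. Thereafter, whatever happens,
  everyone plays the action that is optimal given the $n$ reported bits.
\end{itemize}
These rules apply to every agent who has not made a false report. An
agent who has made one plays a best response from then on. A measurable
best response exists, since she faces a discounted decision problem with
finitely many actions and observations in each period.

Each agent believes that the others' reports are true, and draws no
inference from their other actions. To obtain these beliefs as limits,
reverse each report with probability $\exp(-1/\gamma)$ and each other
action with probability $\gamma$, independently, and let $\gamma\to0$.
The likelihood of a history of length $t$ is a product of one factor for
each agent. Her factor takes a single value, which is at least
$\gamma^t$, on the signals that agree with her report, or on all signals
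if she has not reported. On the remaining signals it is at most
$\exp(-1/\gamma)$. So the posteriors converge to the stated beliefs.

When $S=0$ and $X_1=X_2=1$ everyone is wrong in every period, and this
has probability above $10^{-4}$.

\subsection{Incentives}

By the one-shot deviation principle, it suffices to check single
deviations by an agent who has not made a false report.

{\em After agreeing reports, or after the vote.} No more information
will arrive, so myopic play is optimal. The prescribed action is
myopically optimal: in the first case by the table, and in the second
because $n$ is good.

{\em At the vote.} What the agent will learn does not depend on her
action, and she is free to act on it afterwards. So myopic play is again
optimal. Agents $1$ and $2$ have odds at least $6$. Any other agent has
odds above $361$ if her bit is $1$, and below $0.63$ if it is $0$.

{\em While waiting.} Let $\pi$ be the agent's belief and write
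$m=m(\pi)$. She knows the bits $1,0$, or $1,1,0$, or $1,0,0$, so
$m>1/371$. Let $\ell_k$ be her normalized continuation loss when the
counter is $k$. The outcome of the vote is her optimal guess given all
the bits. So its conditional error probability is at most that of the
majority of $n-3$ bits that she does not yet know, which is at most
$\exp(-0.32\cdot47)<10^{-6}$. Hence
\[
  \ell_0\le2\cdot10^{-6}\le m/10,\qquad
  \ell_k=(1-\lambda^k)(1-\pi)+\lambda^k\ell_0,
\]
and $\ell_k$ increases with $k$.

We claim that $\ell_\tau\le m$. This is clear if $\pi\ge\half$.
Otherwise her odds lie between $0.61$ and $0.63$, so $m>0.37$, while
$\ell_\tau\le\half\cdot0.63+\ell_0<0.37$. A deviation resets the
counter, and therefore yields a loss of at least
\[
  (1-\lambda)m+\lambda\ell_\tau\ge\ell_\tau\ge\ell_k.
\]

{\em At the opening, for agents $3,\ldots,n$.} A deviation gains at most
$1-\lambda\le10^{-6}$ in period $0$. It has no further effect if the
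reports agree. In either state they disagree with probability at least
$0.02$. In that case the deviation raises her continuation loss by
\[
  \ell_\tau-\ell_0=(1-\lambda^\tau)(1-\pi-\ell_0)
  \ge\frac13\cdot\frac{0.9}{371}>8\cdot10^{-4}.
\]
Since $\lambda\cdot0.02\cdot8\cdot10^{-4}>10^{-6}$, it is not
profitable.

{\em At the opening, for agents $1$ and $2$.} By symmetry consider agent
$1$, with signal $(x,u)$. Let
\[
  z=u\,\CondP{X_1=x}{S=1}+\CondP{X_1=x}{S=0}<1.1.
\]
Suppose that she reports truthfully. The conditional probability that
the reports agree and are wrong is $0.01u/z$ if $x=0$, and $0.015^2/z$
if $x=1$. Adding the losses from period $0$ and from the case of a vote,
her loss is at most $0.0101/z+3\cdot10^{-6}$.

Suppose instead that she lies. Then the reports agree whenever
$X_2\ne x$, and in that case she never learns more than $X_2$. So
however she continues, her loss is at least
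\[
  \frac{\lambda}{z}\min\{0.09u,\ 0.015\cdot0.985\}>\frac{0.0147}{z}.
\]
This exceeds her loss from reporting truthfully, which completes the
proof. \qed

\end{document}
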